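\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Capa}{C_{(\ell,\alpha,k)}}
\allowdisplaybreaks

\begin{document}

\title{Distributed Batch Multiplication of Rectangular Matrices: A Sharp Leakage Threshold and Low-Rank Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A batch of private $C\times D$ matrices is to be multiplied by a batch of public $D\times E$ matrices, all independent and uniform. Any $k$ of $N$ server responses must determine the products, and any $\ell$ servers may learn at most a fraction $\alpha$ of the private batch. Morteza and Chou found the capacity for square matrices and left the rectangular case open. We work in the large-field limit, under a divisibility condition on $C$ that their scheme also needs. We prove that the capacity equals
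\[
\left[\max\left(1,\frac{k(1-\alpha)}{k-\ell}\right)+\frac{[E-D]^+}{\max(C,D)}\right]^{-1}
\]
if and only if the parameters lie outside the regime $C<D<E$, $\alpha<\frac{\ell}{k}(1-\frac CD)$. Inside this regime, we use low-rank shares to come within $O((E-D)^2)$ symbols per product of the optimal download, for fixed $k$. There, we find the capacity exactly when $E=D+1$ and $N=k$, and when $\alpha=0$ and $|(k-\ell)D-kC|\ge(k+\ell)(E-D-1)$; its exact value throughout the regime remains open. These results are achieved with the minimum rate of local randomness.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ecure} distributed matrix multiplication lets a user delegate large products to servers that it does not trust. In the one-sided version of Chang and Tandon \cite{CT}, only the left factor is confidential, and the cost of protecting it is a larger download. Morteza and Chou \cite{MC} asked how much of this cost can be saved if colluding servers may learn a fraction $\alpha$ of the confidential data. Their main theorem bounds the capacity from both sides. The bounds meet for square matrices, and the rectangular case is posed there as an open problem.

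In this paper, we study that problem for $C\times D$ private and $D\times E$ public matrices. As in \cite{MC}, the field is large and $C$ satisfies a divisibility condition. We call the parameters \emph{exceptional} if
\begin{equation}\label{exc}
C<D<E\quad\text{and}\quad \alpha<\frac{\ell}{k}\left(1-\frac CD\right).
\end{equation}
The contributions are the following.
\begin{itemize}
\item[(i)] We determine the capacity for all non-exceptional parameters, and show that the formula fails for all exceptional ones. The threshold in \eqref{exc} is thus sharp.
\item[(ii)] For exceptional parameters, we give a nonlinear scheme and a converse that differ by $O((E-D)^2)$ symbols per product, for fixed $k$. They match for every $\alpha$ when $E=D+1$ and there are no stragglers. We also obtain the capacity at $\alpha=0$ when $E-D$ is below an explicit bound.
\item[(iii)] We show that these download rates are compatible with the optimal rate of local randomness.
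\end{itemize}

\subsection{Related works}
Jia and Jafar \cite{JJ} studied the batch problem with perfect privacy and no stragglers. The one-sided capacity is then $1-\ell/k$ if the decoder knows the public matrices \cite{CT}, \cite[Theorem~3]{JJ}, or if $D\ge E$. For $D<E$ and a decoder without side information, which is the case in \cite{MC}, we know only of bounds and of limits in which a ratio of dimensions diverges \cite{JJ}. One of these bounds comes from private information retrieval, and it can be stronger than ours for exceptional parameters with $\alpha=0$ and $E\gg D$.

The randomness needed for secret sharing with leakage was found by Chou and Kliewer \cite{CK}. Leakage is traded for sparsity in \cite{BEWX}. Input-independent low-rank masks for a single server are analyzed in \cite{CDS}, and publishing the row space of an operand reduces the download in the retrieval model of \cite{AN}.

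\subsection{Main differences with previous works}
The converses in \cite{CT,MC} apply Han's inequality given the public matrices. We keep this step and add three ingredients. First, the fraction leaked about the products is no larger than the fraction leaked about the private matrices, which settles $D>E$. Second, when $D<E$, the responses must carry information about the kernels of the public matrices. Third, in the regime \eqref{exc}, we resample these kernels given the responses and count dimensions in the span of the samples. The use of conditionally independent copies goes back to Zhang and Yeung \cite{ZY}. The parts of the kernels that we do not resample are chosen by an extremal argument, which resembles the fixing of low-entropy blocks in \cite{GLMWZ}.

The scheme in \cite{MC} time-shares two ramp schemes \cite{Yam}. We instead choose the masks so that the stacked shares have low rank. Some rows of a share can then be replaced by short coefficient vectors, which the servers return without multiplying them.

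\subsection{Paper organization}
Section~\ref{sec:ps} recalls the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:conv} and~\ref{sec:ach} contain the converse and achievability proofs. Section~\ref{sec:end} discusses what is left open.

\section{Problem Statement}\label{sec:ps}
\textbf{Notation}: Logarithms and entropies are in base $q$. For integers $a,b$, write $[a:b]\triangleq\{a,\dots,b\}$ and $[b]\triangleq[1:b]$, and let $[b]^{=a}$ be the family of $a$-subsets of $[b]$. Let $[x]^+\triangleq\max(x,0)$. We fix $1\le\ell<k\le N$ and $\alpha\in[0,1)$, and set
\[
\gamma\triangleq\frac{k}{k-\ell},\qquad c\triangleq\gamma C,\qquad F\triangleq E-D.
\]
The following model is that of \cite{MC}.

\begin{defn}
Let $\bA=(A_s)_{s\in[m]}$, $\bB=(B_s)_{s\in[m]}$, and $R$ be independent and uniform over $(\Fq^{C\times D})^m$, $(\Fq^{D\times E})^m$, and $\Fq^r$. In an $(N,k,r)$-coding scheme, Server $i\in[N]$ receives a function $\tA_i$ of $(\bA,R)$ and returns a function $Z_i$ of $(\tA_i,\bB)$. Any $k$ of the shares $\tA_i$ must determine $\bA$. We write $\bY\triangleq(A_sB_s)_{s\in[m]}$.
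\end{defn}

\begin{defn}
The scheme is $(\ell,\alpha)$-private if
\begin{align}
H(\bY|Z_{\mathcal I})&=0&&\text{for all }\mathcal I\in[N]^{=k},&&\text{(Recoverability)}\label{rec}\\
I(\bA;\tA_{\cJ})&\le\alpha H(\bA)&&\text{for all }\cJ\in[N]^{=\ell}.&&\text{(Privacy)}\label{priv}
\end{align}
Its download is $\Delta\triangleq\frac1m\max_{\mathcal I\in[N]^{=k}}\sum_{i\in\mathcal I}H(Z_i)$. Let $\Delta^\star$ and $R_{(\ell,\alpha,k)}$ be the infima of $\Delta$ and of $r/H(\bY|\bB)$ over all $m$, $r$, and $(\ell,\alpha)$-private schemes. The capacity is $\Capa\triangleq H(Y_1|B_1)/\Delta^\star$.
\end{defn}

Note that \eqref{rec} does not give $\bB$ to the decoder.

As in \cite{JJ,MC}, we let $q\to\infty$: \emph{all results on $\Delta^\star$, $\Capa$, and $R_{(\ell,\alpha,k)}$ hold up to terms that vanish in this limit.} We write $x\lesssim y$ if $x\le y+m\cdot o(1)$, where the $o(1)$ term depends neither on $m$ nor on the scheme. By \cite[Lemma~2]{JJ}, $H(Y_1|B_1)\to C\min(D,E)$, while $H(Y_1)$ tends to $CE$ if $D\ge\min(C,E)$ and to $CD+DE-D^2$ otherwise. Hence,
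\begin{equation}\label{ent}
H(Y_1|B_1)\to C\min(D,E),\qquad I(Y_1;B_1)\to\min(C,D)[F]^+.
\end{equation}

The divisibility condition is
\begin{equation}\label{div}
(k-\ell)\mid C,\quad\text{and either }k\mid C\text{ or }N=k.
\end{equation}
It is implicit in \cite{MC}, where $A_s$ is cut into $k$ and into $k-\ell$ equal blocks of rows. Appendix~\ref{app:div} shows that it cannot simply be dropped, there or here.

\section{Main Results}\label{sec:main}
In our notation, \cite[Theorem~1]{MC} reads
\begin{equation}\label{old}
\frac{\min(1,D/E)}{\max(1,\gamma(1-\alpha))}\le\Capa\le\frac{1}{\max\big(1,\gamma(1-\alpha\max(1,D/E))\big)}.
\end{equation}

\begin{thm}[Communication Rate]\label{th1}
For all $C,D,E$,
\begin{equation}\label{cap}
\Capa\le\Lambda\triangleq\left[\max\big(1,\gamma(1-\alpha)\big)+\frac{[E-D]^+}{\max(C,D)}\right]^{-1}.
\end{equation}
Under \eqref{div}, equality holds if and only if the parameters are not exceptional.
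\end{thm}
\begin{proof}
See Sections~\ref{sec:c1} and~\ref{sec:ach}. For exceptional parameters, \eqref{low} below gives $\Delta^\star\ge CD/\Lambda+\bar n-C$ with $\bar n>C$.
\end{proof}

Thus the lower bound in \eqref{old} is the capacity when $D\ge E$, and the upper bound is never attained when $D<E$. For instance, with $(k,\ell,\alpha)=(2,1,\frac14)$ and $(C,D,E)=(4,4,8)$, the bounds \eqref{old} are $\frac13$ and $\frac23$, and the capacity is $\frac25$.

For an integer $n$, define
\[
\alpha_n\triangleq\left(1-\frac nc\right)\left(1-\frac nD\right).
\]
Under \eqref{exc} and \eqref{div}, as $n$ runs through $[C:\min(c,D)]$, $\alpha_n$ decreases strictly from the threshold in \eqref{exc} to $0$. Let $\bar n$ be the value at $\alpha$ of the piecewise linear function through these points $(\alpha_n,n)$, and let
\[
\bar\Delta\triangleq(1-\alpha)cD+F\bar n.
\]

\begin{thm}[Exceptional Parameters]\label{th2}
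Under \eqref{exc} and \eqref{div}, we have $\Capa=CD/\Delta^\star$, where
\begin{align}
\Delta^\star&\ge\bar\Delta-(F-1)\min\left(\left(\gamma+\tfrac12\right)F,\ \bar n-C\right),\label{low}\\
\Delta^\star&\le\begin{cases}\bar\Delta&\text{if $N=k$, or $\alpha=0$, or $\bar n$ is a multiple of $k$,}\\ \bar\Delta+kF&\text{otherwise.}\end{cases}\label{up}
\end{align}
\end{thm}
\begin{proof}
See Sections~\ref{sec:c2} and~\ref{sec:ach}.
\end{proof}

\begin{thm}[Local Randomness]\label{th3}
Under \eqref{div},
\[
R_{(\ell,\alpha,k)}=\frac{[\ell-\alpha k]^+}{k-\ell}\max\left(1,\frac DE\right),
\]
and the schemes that prove Theorems~\ref{th1} and~\ref{th2} attain this value.
\end{thm}
\begin{proof}
See Sections~\ref{sec:c3} and~\ref{sec:ach}.
\end{proof}

This value is the upper bound of \cite[Theorem~2]{MC}, and its optimality is an application of \cite[Theorem~2]{CK}. The new point is that our smaller downloads need no additional randomness.

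\begin{thm}[Optimality Results]\label{th4}
Under \eqref{exc} and \eqref{div}, $\Capa=CD/\bar\Delta$ in each of the following cases:
\begin{itemize}
\item[(i)] $E=D+1$, and either $N=k$ or $\bar n$ is a multiple of $k$;
\item[(ii)] $\alpha=0$ and $|(k-\ell)D-kC|\ge(k+\ell)(E-D-1)$. Here, $\bar\Delta=cD+F\min(c,D)$.
\end{itemize}
\end{thm}
\begin{proof}
Case (i) is Theorem~\ref{th2} with $F=1$. Case (ii) follows from \eqref{up} and Section~\ref{sec:c2}.
\end{proof}

For example, let $N=k=2$, $\ell=1$, and $(C,D,E)=(2,4,5)$. On $[0,\frac12]$, the graph of $\alpha\mapsto\Delta^\star$ is the polygonal line through $(0,20)$, $(\frac1{16},18)$, $(\frac14,14)$, and $(\frac12,10)$. Its three slopes are distinct, so the linear trade-off found in \cite{MC} for square matrices does not persist.

\section{Converse Proof}\label{sec:conv}
Fix an $(\ell,\alpha)$-private scheme and let $Z\triangleq Z_{[k]}$, so that $m\Delta\ge H(Z)$. Let $\mathcal L$ be uniform over $[k]^{=\ell}$ and independent of all other variables, including the auxiliary ones introduced later. Define $U\triangleq(\mathcal L,Z_{\mathcal L})$.

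\subsection{Rate}\label{sec:c1}
\begin{lem}\label{han}
For any $k$-tuple $Z$ and any $T$, we have $H(Z)\ge I(Z;T)+\gamma H(Z|U,T)$.
\end{lem}
\begin{proof}
Han's inequality \cite[Section~17.6]{Cover} gives $H(Z_{\mathcal L}|\mathcal L,T)\ge\frac\ell kH(Z|T)$, that is, $H(Z|T)\ge\gamma H(Z|U,T)$.
\end{proof}

\begin{lem}\label{leak}
For any $\cJ\in[N]^{=\ell}$, we have $H(\bY|\tA_{\cJ},\bB)\gtrsim m(1-\alpha)C\min(D,E)$. The same bound holds for $H(\bY|U,\bB)$.
\end{lem}
\begin{proof}
For $j\le E$, let $\mathbf b_j$ collect the $j$th columns of $B_1,\dots,B_m$. For $j>E$, let $\mathbf b_j$ be a fresh independent copy of $\mathbf b_1$. Define $O_j\triangleq(\mathbf b_j,\bA\mathbf b_j)$ and $\phi(j)\triangleq I(\bA;O_{[j]}|\tA_{\cJ})$. The increments
\[
\phi(j)-\phi(j-1)=H(\bA\mathbf b_j|\mathbf b_j,O_{[j-1]},\tA_{\cJ})
\]
are non-increasing, because the $O_j$ are exchangeable given $\tA_{\cJ}$. Hence,
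\[
H(\bY|\tA_{\cJ},\bB)=\phi(E)\overset{(a)}{\ge}\frac{\min(D,E)}{D}\phi(D)\overset{(b)}{\gtrsim}\frac{\min(D,E)}{D}H(\bA|\tA_{\cJ}),
\]
where
\begin{itemize}
\item[(a)] holds because $\phi$ is concave and non-decreasing with $\phi(0)=0$;
\item[(b)] holds because $O_{[D]}$ determines $A_s$ unless the $D$ columns of index $s$ are dependent, which has probability at most $D/q$.
\end{itemize}
The first claim now follows from \eqref{priv}. The second holds because $Z_{\cJ}$ is a function of $(\tA_{\cJ},\bB)$.
\end{proof}

By \eqref{rec}, $H(Z)\ge I(\bY;\bB)+H(\bY|\bB)$. By Lemma~\ref{han} with $T=\bB$, also $H(Z)\ge I(\bY;\bB)+\gamma H(\bY|U,\bB)$. With Lemma~\ref{leak} and \eqref{ent}, we get
\[
H(Z)\gtrsim m\min(C,D)[F]^++mC\min(D,E)\max(1,\gamma(1-\alpha)),
\]
which is \eqref{cap}.

\subsection{Rate for Exceptional Parameters}\label{sec:c2}
Assume \eqref{exc} and \eqref{div}. Using fresh randomness, choose $K_s$ uniformly among the $F$-dimensional subspaces of $\ker B_s\subseteq\Fq^E$. Since the law of $B_s$ is invariant under column operations, $\bK\triangleq(K_s)_{s\in[m]}$ has the following property.
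\begin{itemize}
\item[(P)] The $K_s$ are independent uniform $F$-dimensional subspaces of $\Fq^{D+F}$, $\bY$ is a function of the finite-valued $k$-tuple $Z$, and $Y_sK_s=0$ for all $s$.
\end{itemize}
Define $h\triangleq H(\bY|U,\bK)$. By Lemma~\ref{leak},
\begin{equation}\label{hb}
h\ge H(\bY|U,\bB)\gtrsim m(1-\alpha)CD.
\end{equation}
Lemmas~\ref{master}--\ref{one} below use only (P).

For a random sequence of subspaces $\bW=(W_s)_{s\in[m]}$, let $\|\bW\|\triangleq\mathbb E\sum_s\dim W_s$. Sums, intersections, and inclusions of sequences are componentwise. An $a$-dimensional space has between $q^{b(a-b)}$ and $4q^{b(a-b)}$ subspaces of dimension $b$. So, if $\bW\subseteq\bV\subseteq\bM$, describing first the dimensions and then the subspaces gives
\begin{equation}\label{count}
H(\bV|\bW,\bM)\le\mathbb E\sum_s(\dim V_s-\dim W_s)(\dim M_s-\dim V_s)+m\delta,
\end{equation}
with $\delta\triangleq\log(4(E+1))=o(1)$. In particular, for $\bW\subseteq\bK$,
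\begin{equation}\label{xi}
H(\bW|\bK)\lesssim\xi(\bW)\triangleq\mathbb E\sum_s\dim W_s\,(F-\dim W_s)\le m\binom F2.
\end{equation}
Next, suppose that $\bM$ is a function of $(\bK,T)$ and that $Y_sM_s=0$ for all $s$. Then $H(\bY|\bK,T)\le C(mE-\|\bM\|)$, so that
\begin{equation}\label{span}
I(Z;T|U,\bK)\ge I(\bY;T|U,\bK)\ge h-mCD+C(\|\bM\|-mF).
\end{equation}

\begin{lem}\label{master}
For any $\bW\subseteq\bK$ jointly distributed with $(Z,\bK)$,
\[
H(Z)\gtrsim\gamma h+D\|\bW\|-I(\bK;\bW|Z)+\gamma I(Z;\bK|U,\bW)-(\gamma-1)\xi(\bW).
\]
\end{lem}
\begin{proof}
Let $\eta\triangleq I(Z;\bW|\bK)$. We have
\begin{align*}
I(Z;\bW)&=I(\bK;\bW)+\eta-I(\bK;\bW|Z)\overset{(a)}{\gtrsim}D\|\bW\|+\eta-I(\bK;\bW|Z),\\
H(Z|U,\bW)&=I(Z;\bK|U,\bW)+H(Z|U,\bK)-I(Z;\bW|U,\bK)\overset{(b)}{\ge}I(Z;\bK|U,\bW)+h-\eta,
\end{align*}
where
\begin{itemize}
\item[(a)] holds because $H(\bK)\ge mFD$ and, by \eqref{count}, $H(\bK|\bW)\lesssim D(mF-\|\bW\|)$;
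\item[(b)] holds because $Z$ determines $\bY$ and $I(Z;\bW|U,\bK)=H(\bW|U,\bK)-H(\bW|Z,\bK)\le\eta$.
\end{itemize}
Apply Lemma~\ref{han} with $T=\bW$, and note that $\eta\lesssim\xi(\bW)$ by \eqref{xi}.
\end{proof}

The next two lemmas come from suitable choices of $\bW$. Let $g(\nu)\triangleq(c-\nu)(D-\nu)$.

\begin{lem}\label{many}
For any fixed integer $t\ge1$,
\[
H(Z)\gtrsim\gamma h+\frac{\gamma h-mcD}{t}+m\min_{\nu\in\mathbb Z}\left(F\nu+\frac{g(\nu)}t\right)-m\gamma F(F-1).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:many}.
\end{proof}

\begin{lem}\label{one}
We have
\[
H(Z)\gtrsim2\gamma h-mcD+m\min_{w\in[0:F]}\big(Dw+c(F-w)-(2\gamma-1)w(F-w)\big).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

\subsubsection{Proof of \eqref{low}}
Write $\bar n=n+\theta$, with $n\in[C:\min(c,D)-1]$ and $\theta\in[0,1]$. Let
\[
\sigma\triangleq g(n)-g(n+1)=c+D-2n-1\ge1,
\]
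so that $\alpha cD=g(n)-\theta\sigma$. Take $t\triangleq\lceil\sigma/F\rceil$ and $e\triangleq tF-\sigma\in[0:F-1]$. For an integer $\nu=n+z$, we have $g(\nu)=g(n)-\sigma z+z(z-1)$, and thus
\[
tF(\nu-\bar n)+g(\nu)-\alpha cD=e(z-\theta)+z(z-1)\ge-(1-z)(z+e)\ge-\binom F2.
\]
The last step holds because $1-z$ and $z+e$ are integers whose sum lies in $[F]$. Hence, Lemma~\ref{many} and \eqref{hb} give
\begin{equation}\label{low1}
H(Z)\gtrsim m\left((1-\alpha)cD+F\bar n-\left(\gamma+\tfrac12\right)F(F-1)\right).
\end{equation}

For the other term of the minimum in \eqref{low}, choose an $(F-1)$-dimensional subspace $T_s\subset K_s$ uniformly, using fresh randomness. Given $\bT\triangleq(T_s)_s$, the lines $K_s/T_s$ are independent and uniform in $\Fq^E/T_s\cong\Fq^{D+1}$, and $Y_s$ is a linear map on this quotient. So (P) holds with $F=1$ for every value of $\bT$. The bound in Lemma~\ref{many} is affine in $h$, and $H(\bY|U,\bK,\bT)=h$. Averaging this bound over $\bT$ and repeating the calculation above with $F=1$, which does not change $\bar n$, we obtain
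\[
H(Z|\bT)\gtrsim m\big((1-\alpha)cD+\bar n\big).
\]
Moreover, $I(Z;\bT)\ge H(\bY)-H(\bY|\bT)\gtrsim mCE-mC(D+1)$. The sum of these two bounds is $H(Z)\gtrsim m(\bar\Delta-(F-1)(\bar n-C))$. With \eqref{low1}, this proves \eqref{low}.

\subsubsection{Converse for Theorem~\ref{th4}(ii)}
The hypothesis says that $|D-c|\ge(2\gamma-1)(F-1)$. If $D\ge c$, the expression minimized in Lemma~\ref{one} equals
\[
cF+w\big(D-c-(2\gamma-1)(F-w)\big),
\]
which is at least $cF$ both for $w=0$ and for $w\ge1$. If $D<c$, exchanging $(D,w)$ with $(c,F-w)$ shows that it is at least $DF$. By \eqref{hb} with $\alpha=0$, we conclude that $H(Z)\gtrsim m(cD+F\min(c,D))$.

\subsection{Local Randomness}\label{sec:c3}
We include a short derivation of the bound in \cite[Theorem~2]{CK}. The tuple $\tA_{[k]}$ is a function of $(\bA,R)$ and determines $\bA$. By Lemma~\ref{han} and \eqref{priv},
\[
H(\bA)+r\ge H(\tA_{[k]})\ge\gamma H(\bA|\mathcal L,\tA_{\mathcal L})\ge\gamma(1-\alpha)H(\bA).
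\]
Thus $r\ge\frac{[\ell-\alpha k]^+}{k-\ell}mCD$, and \eqref{ent} gives the converse of Theorem~\ref{th3}.

\section{Achievability Proof}\label{sec:ach}
Assume \eqref{div} and fix distinct $x_1,\dots,x_N\in\Fq$. To \emph{extend} matrices $X_1,\dots,X_k$ of equal size means to set $X_i\triangleq P(x_i)$ for $i\in[N]$, where $P$ is the matrix polynomial of degree less than $k$ that interpolates them at $x_1,\dots,x_k$. Any $k$ of the $X_i$ then determine all of them.

\subsection{Coding Scheme}
\subsubsection{Shares without randomness}\label{s1}
If $k\mid C$, cut $A_s$ into $k$ blocks of rows, extend them, and give one block to each server, as in \cite{MC}. Otherwise $N=k$, and we give $m/k$ of the matrices $A_s$ to each server. The servers multiply what they receive by the corresponding $B_s$.

\subsubsection{Low-rank shares}\label{s2}
Let $n=c$ or $n\in[C:\min(c,D)]$, and suppose that $k\mid n$ or $N=k$. Let $b\triangleq C/(k-\ell)=c/k$. View $X\in\Fq^{c\times D}$ as a stack of blocks $X_1,\dots,X_k$ of $b$ rows, with interpolating polynomial $P$. Let $\Gamma\in\Fq^{C\times c}$ be the matrix of rank $C$ such that $\Gamma X$ stacks the coefficients of $P$ of degrees $\ell,\dots,k-1$. We will draw $X$ of rank at most $n$ with $\Gamma X=A_s$.

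If $k\mid n$, set $n_i\triangleq n/k$ for $i\in[N]$. Otherwise, choose $n_1,\dots,n_k\in[0:b]$ with sum $n$, take $k\mid m$, and shift this list cyclically from one index $s$ to the next. Call the first $n_i$ rows of block $i$ \emph{explicit}. For $G\in\Fq^{(c-n)\times n}$, let $\Phi(G)\in\Fq^{c\times n}$ have the identity matrix in its $n$ explicit rows and $G$ in the others.

Some $C\times C$ minor of $\Gamma\Phi(G)$ is a nonzero polynomial in $G$. Indeed, over the algebraic closure, a generic $c\times n$ matrix $\Phi$ has independent explicit rows and satisfies $\operatorname{rank}\Gamma\Phi=C$, and column operations bring it to the form $\Phi(G)$. By the Schwartz--Zippel lemma, a uniform $G$ is therefore \emph{good}, meaning that $\operatorname{rank}\Gamma\Phi(G)=C$, with probability at least $1-C/q$.

The following steps are run independently for each $s$.
\begin{itemize}
\item[(i)] Draw $G$ uniformly. If it is not good, replace it with a fixed good matrix.
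\item[(ii)] Draw $S\in\Fq^{n\times D}$ uniformly among the solutions of $\Gamma\Phi(G)S=A_s$, and let $X\triangleq\Phi(G)S$.
\item[(iii)] For $i\in[k]$, let $S_i$ and $G_i$ be the rows of $S$ and $G$ that correspond to block $i$. If $N>k$, extend both lists. For every $i\in[N]$, $P(x_i)$ is then the stack of $S_i$ and $G_iS$.
\item[(iv)] Server $i$ receives $(S_i,G_i)$ and returns $(S_iB_s,G_i)$.
\end{itemize}
For $n=c$, $G$ is empty and this is the usual ramp scheme \cite{CT,Yam}.

\subsubsection{Column reduction}\label{s3}
Let $D<E$. This step refines the idea, used in \cite{JJ}, of downloading the two factors separately. By a common rule, the servers write $B_s=B_s'B_s''$, where $B_s'\in\Fq^{D\times D}$ and $B_s''$ is the reduced row echelon form of $B_s$. They run one of the schemes above with $B_s'$ in place of $B_s$, and convey $B_s''$ as follows. For each group of $k$ indices $s$, they extend the $k$ matrices formed by the last $F$ columns of $B_s''$, and each server returns one of the resulting matrices. Each server also returns the first $D$ columns of every $B''_s$. These form the identity with probability $1-o(1)$, and so have entropy $o(1)$.

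\subsection{Analysis of the Coding Scheme}
\subsubsection{Rate}
The download is at most $CE$ in Section~\ref{s1}. In Section~\ref{s2}, it is at most
\begin{equation}\label{dl}
nE+n(c-n)=(1-\alpha_n)cD+Fn.
\end{equation}
Column reduction replaces $E$ by $D$ in the counts $CE$ and $nE+n(c-n)$, and adds $DF+o(1)$. It does not affect the shares.

\subsubsection{Local Randomness}
Section~\ref{s1} uses none. Steps (i) and (ii) of Section~\ref{s2} use
\begin{equation}\label{rnd}
n(c-n)+(n-C)D=\big(\gamma(1-\alpha_n)-1\big)CD
\end{equation}
uniform symbols per index $s$.

\subsubsection{Recoverability Constraint}
In Section~\ref{s2}, any $k$ responses determine $G$ and $SB_s$, directly if $N=k$ and by interpolation otherwise. They thus determine $A_sB_s=\Gamma\Phi(G)SB_s$. Likewise, any $k$ shares determine $A_s$. The same reasoning applies to Section~\ref{s1}. After column reduction, the user recovers $A_sB_s'$ and $B_s''$ and multiplies them. Decoding never fails.

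\subsubsection{Privacy Constraint}
In Section~\ref{s1}, any $\ell$ servers hold $\frac\ell kmCD$ symbols, so they learn at most a fraction $\ell/k$ of $\bA$.

\begin{lem}
In Section~\ref{s2}, $I(\bA;\tA_{\cJ})\lesssim\alpha_nmCD$ for all $\cJ\in[N]^{=\ell}$. If $n=c$, then $I(\bA;\tA_{\cJ})=0$.
\end{lem}
\begin{proof}
Fix $s$. Let $S_{\cJ}$ and $G_{\cJ}$ stack the matrices held by $\cJ$, and set $Q\triangleq(S_{\cJ},G_{\cJ})$ and $n_{\cJ}\triangleq\sum_{i\in\cJ}n_i$. Since $A_s$ is uniform, $S$ is uniform and independent of $G$. Hence, $H(S,G)=nD+n(c-n)-o(1)$.

The polynomial $P$ is determined linearly by its top $k-\ell$ coefficients and its values at $(x_i)_{i\in\cJ}$. So there are constant matrices $\Theta_1,\Theta_2,\Theta_3$ with
\[
S=\Theta_1A_s+\Theta_2S_{\cJ}+\Theta_3G_{\cJ}S.
\]
The matrix $G_{\cJ}$ is linear in $G$. Thus $\det(\mathrm{Id}-\Theta_3G_{\cJ})$ is a polynomial in $G$ of degree at most $n$ that equals $1$ at $G=0$, and it is nonzero with probability $1-o(1)$. In that event, $(A_s,Q)$ determines $S$, then $P$, and then $GS$. If $n<c$, then $n\le D$, so $S$ has rank $n$ with probability $1-o(1)$, and $G$ is determined as well. By Fano's inequality,
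\begin{align*}
I(A_s;Q)&\le H(Q)+H(A_s)-H(S,G)+o(1)\\
&\le n_{\cJ}D+(\ell b-n_{\cJ})n+CD-nD-n(c-n)+o(1)\\
&=(C-n+n_{\cJ})(D-n)+o(1),
\end{align*}
where we used $c-\ell b=C$. The indices $s$ are independent and $n_{\cJ}$ has average $\ell n/k$ over them. The average leakage is therefore at most $(C-n/\gamma)(D-n)+o(1)=\alpha_nCD+o(1)$. If $n=c$, none of the $o(1)$ terms is present.
\end{proof}

\subsubsection{Combining the Schemes}
Up to $o(1)$ terms, we have achieved the following pairs of leakage fraction and download:
\begin{align}
&(\ell/k,\,CE)\ \text{ and }\ (0,\,cE);\label{p1}\\
&(\ell/k,\,CD+DF)\ \text{ and }\ (0,\,cD+DF),&&\text{if }D<E;\label{p2}\\
&(\alpha_n,\,(1-\alpha_n)cD+Fn),&&\text{if }n\in[C:\min(c,D)],\text{ and }k\mid n\text{ or }N=k.\label{p3}
\end{align}
Splitting the batch achieves their convex combinations. When $\alpha>0$, we remove the $o(1)$ excess leakage by moving a fraction $o(1)$ of the batch to the scheme with $n=c$. When $\alpha=0$, we use only the pairs in \eqref{p1} and \eqref{p2} whose leakage is exactly zero. When $\alpha>\ell/k$, we use the scheme for $\alpha=\ell/k$.

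For Theorem~\ref{th1}, let $\alpha\le\ell/k$. If $D\ge E$, then \eqref{p1} gives the download $(1-\alpha)cE$. If $D<E$ and $C\ge D$, then \eqref{p2} gives $(1-\alpha)cD+DF$. If $C<D<E$ and $\alpha\ge\alpha_C$, then $(\ell/k,CE)$ and \eqref{p3} with $n=C$ give $(1-\alpha)cD+CF$. In each case the rate is $\Lambda$.

For \eqref{up}, the pairs \eqref{p3} give $\bar\Delta$ if $N=k$ or if $\bar n$ is a multiple of $k$. The pair with $n=\min(c,D)$ is always available from \eqref{p1} or \eqref{p2}, which covers $\alpha=0$. In the remaining cases, combining $n=C$ with $n=\min(k\lceil\bar n/k\rceil,c,D)$ gives a download of at most $(1-\alpha)cD+F(\bar n+k)$.

Finally, each listed pair with leakage fraction $a$ uses $(\gamma(1-a)-1)CD$ random symbols per index: this is zero for $a=\ell/k$ and is \eqref{rnd} otherwise. The expression is affine in $a$, so all the combinations above meet the bound of Section~\ref{sec:c3}. This proves Theorem~\ref{th3}.

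\section{Concluding remarks}\label{sec:end}
For large fields and under \eqref{div}, the capacity is now known outside the regime \eqref{exc}, and inside it in the cases of Theorem~\ref{th4}. We have not determined it in the rest of that regime.

The value $\bar\Delta$ is not always optimal there, as the following variant of a private computation scheme of Sun and Jafar \cite{SJ} shows. Let $N=k=2$, $\ell=1$, $\alpha=0$, $C=1$, $D=2$, and let $E$ be even. Share the row $a=A_s$ additively. In addition, give a uniform invertible $2\times2$ matrix $G$ to Server~2, and give $Gu$ to Server~1, where $u\ne0$ is a function of $a$ with $au=0$. Each view is independent of $a$. The servers return these ten symbols and, for each of the $E/2$ square blocks $X$ of $B_s$, the values $XGu$ and $\operatorname{tr}(XG)$. If $a\neq0$, choose $u'$ with $au'=1$, and let $(a,a')$ be the basis dual to $(u',u)$. Since $\operatorname{tr}(XG)=aXGu'+a'XGu$, the user finds $aXGu'$ and $aXGu$, and hence $aX$. The download is at most $10+3E/2$, which is less than $\bar\Delta=2E$ for $E>20$. So the error term in \eqref{low} cannot be removed altogether.

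\appendices

\section{Proof of Lemma~\ref{many}}\label{app:many}
Let $\epsilon\triangleq\sqrt\delta$. For $i\in[t]$ and a random sequence of subspaces $\bW$, define
\[
\psi_i(\bW)\triangleq\mathbb E\sum_s\sum_{u=1}^{\dim W_s}(iF-u+\epsilon).
\]
Let $J_i$ be the minimum of $I(\bK;\bW|Z)-\psi_i(\bW)$ over all conditional laws of $\bW\subseteq\bK$ given $(Z,\bK)$. The minimum exists because the alphabets are finite. Draw minimizers $\bW^{(1)},\dots,\bW^{(t)}$ independently given $(Z,\bK)$. Then draw $\bK^{(i)}$, with fresh randomness, from the conditional law of $\bK$ given $(Z,\bW^{(i)})$. Thus,
\begin{equation}\label{copy}
(Z,\bK^{(i)},\bW^{(i)})\ \text{ has the law of }\ (Z,\bK,\bW^{(i)}).
\end{equation}
Set $\bM^{(0)}\triangleq\bK$, $\bM^{(i)}\triangleq\bM^{(i-1)}+\bK^{(i)}$, and $\bV^{(i)}\triangleq\bK^{(i)}\cap\bM^{(i-1)}$. Then $\bW^{(i)}\subseteq\bV^{(i)}\subseteq\bM^{(i-1)}$ and $\dim M_s^{(i-1)}\le iF$.

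\emph{Step 1: $\|\bV^{(i)}\|\lesssim\|\bW^{(i)}\|$.} We have
\begin{align*}
J_i+\psi_i(\bV^{(i)})&\overset{(a)}{\le}I(\bK^{(i)};\bV^{(i)}|Z)\\
&\overset{(b)}{\le}I(\bK;\bW^{(i)}|Z)+H(\bV^{(i)}|\bW^{(i)},\bM^{(i-1)})\\
&\overset{(c)}{\le}J_i+\psi_i(\bV^{(i)})-\epsilon\big(\|\bV^{(i)}\|-\|\bW^{(i)}\|\big)+m\delta,
\end{align*}
where
\begin{itemize}
\item[(a)] holds because, by \eqref{copy}, the law of $(Z,\bK^{(i)},\bV^{(i)})$ is feasible in the definition of $J_i$;
\item[(b)] holds by the chain rule for $I(\bK^{(i)};\bW^{(i)},\bM^{(i-1)},\bV^{(i)}|Z)$, by \eqref{copy}, and because $I(\bK^{(i)};\bM^{(i-1)}|Z,\bW^{(i)})=0$;
\item[(c)] holds by \eqref{count}, since $(v-w)(iF-v)\le\sum_{u=w+1}^v(iF-u)$ for $w\le v$.
\end{itemize}
Hence, $\|\bV^{(i)}\|-\|\bW^{(i)}\|\le m\epsilon$.

\emph{Step 2: the information in the copies.} By \eqref{copy}, $Y_sM_s^{(t)}=0$ for all $s$. Also, $\|\bM^{(t)}\|-mF=\sum_i(mF-\|\bV^{(i)}\|)$. Let $\Omega\triangleq(\bW^{(1)},\dots,\bW^{(t)})$. Then,
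\begin{align}
h-mCD+C\sum_i\big(mF-\|\bW^{(i)}\|\big)&\overset{(a)}{\lesssim}I(Z;\bK^{(1)},\dots,\bK^{(t)}|U,\bK)\nonumber\\
&\le H(\Omega|\bK)+\sum_iI(Z;\bK^{(i)}|U,\bK,\Omega,\bK^{(1)},\dots,\bK^{(i-1)})\nonumber\\
&\overset{(b)}{\lesssim}tm\binom F2+\sum_iI(Z;\bK|U,\bW^{(i)}),\label{st2}
\end{align}
where
\begin{itemize}
\item[(a)] holds by \eqref{span} and Step 1;
\item[(b)] holds by \eqref{xi} and \eqref{copy}, because the $i$th summand is at most $H(\bK^{(i)}|U,\bW^{(i)})-H(\bK^{(i)}|Z,\bW^{(i)})$.
\end{itemize}

\emph{Step 3: the information in the minimizers.} The choice $\bW=0$ gives $J_1\le0$. Since $\psi_i(\bW)=\psi_{i-1}(\bW)+F\|\bW\|$, the choice $\bW^{(i-1)}$ gives $J_i\le J_{i-1}-F\|\bW^{(i-1)}\|$. Moreover, $\psi_i(\bW)\lesssim(i-1)F\|\bW\|+m\binom F2$ for $\bW\subseteq\bK$. Therefore,
\[
I(\bK;\bW^{(i)}|Z)=J_i+\psi_i(\bW^{(i)})\lesssim(i-1)F\|\bW^{(i)}\|-F\sum_{j<i}\|\bW^{(j)}\|+m\binom F2.
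\]
Summing over $i$ yields
\begin{equation}\label{st3}
\sum_iI(\bK;\bW^{(i)}|Z)\lesssim F\sum_i(2i-1-t)\|\bW^{(i)}\|+tm\binom F2.
\end{equation}

\emph{Step 4: conclusion.} Add the bounds of Lemma~\ref{master} for $\bW^{(1)},\dots,\bW^{(t)}$, and use \eqref{xi}, \eqref{st2}, and \eqref{st3}. With $\beta_i\triangleq D-c+F(t+1-2i)$, we get
\begin{equation}\label{st4}
tH(Z)\gtrsim(t+1)\gamma h-mcD+tmcF+\sum_i\beta_i\|\bW^{(i)}\|-2\gamma tm\binom F2.
\end{equation}
The $\beta_i$ are decreasing, so the negative ones are those with $i>j$, for some $j\in[0:t]$. Let $\nu\triangleq D-Fj$. Since $0\le\|\bW^{(i)}\|\le mF$,
\[
\sum_i\beta_i\|\bW^{(i)}\|\ge mF\sum_{i>j}\beta_i=mF(t-j)(\nu-c)=m\big(tF(\nu-c)+g(\nu)\big).
\]
Substituting this in \eqref{st4} and dividing by $t$ proves the lemma.

\section{Proof of Lemma~\ref{one}}\label{app:one}
Let $\bK'$ be a conditionally independent copy of $\bK$ given $Z$, and let $\bW\triangleq\bK\cap\bK'$. Then,
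\begin{align*}
h-mCD+C(mF-\|\bW\|)&\overset{(a)}{\le}I(Z;\bK'|U,\bK)=H(\bK'|U,\bK)-H(\bK'|Z)\\
&\le H(\bW|\bK)+H(\bK'|U,\bW)-H(\bK'|Z)\\
&\overset{(b)}{\lesssim}\xi(\bW)+I(Z;\bK|U,\bW)-I(\bK;\bW|Z),
\end{align*}
where
\begin{itemize}
\item[(a)] holds by \eqref{span} with $\bM=\bK+\bK'$;
\item[(b)] holds by \eqref{xi} and because $(Z,\bK',\bW)$ and $(Z,\bK,\bW)$ have the same law.
\end{itemize}
Insert this lower bound on $I(Z;\bK|U,\bW)$ in Lemma~\ref{master}, and drop the non-negative term $(\gamma-1)I(\bK;\bW|Z)$. We obtain
\[
H(Z)\gtrsim2\gamma h-mcD+D\|\bW\|+c(mF-\|\bW\|)-(2\gamma-1)\xi(\bW).
\]
The last three terms equal $\mathbb E\sum_s[Dw_s+c(F-w_s)-(2\gamma-1)w_s(F-w_s)]$ with $w_s\triangleq\dim W_s$, and the lemma follows.

\section{A Divisibility Condition Is Needed}\label{app:div}
Let $(N,k,\ell,\alpha)=(3,2,1,\frac12)$ and $(C,D,E)=(1,2,2)$, so that \eqref{div} fails. Both bounds in \eqref{old} equal $1$, as does $\Lambda$. We show that the capacity stays bounded away from $1$.

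Suppose instead that $\Delta\to2$ along a sequence of schemes with $q\to\infty$. In this appendix, $\approx$ and $\lesssim$ hide terms $m\cdot o(1)$ along this sequence. For $i\ne j$, we have $2m\approx H(\bY)\le H(Z_i,Z_j)\le H(Z_i)+H(Z_j)\lesssim2m$. As this holds for all three pairs,
\[
H(Z_i)\approx m,\qquad I(Z_i;Z_j)\approx0,\qquad H(Z_i|\bY)\approx0,\qquad H(\bY|Z_i)\approx m.
\]
We will use the standard inequality
\begin{equation}\label{ci}
H(V|T)\le H(V|X,T)+H(V|X',T)+I(X;X'|T).
\end{equation}

Fix $i$. Let $\bA'$ be a conditionally independent copy of $\bA$ given $\tA_i$, drawn independently of $\bB$, and let $\bY'\triangleq\bA'\bB$. Then $(\bY',Z_i)$ has the law of $(\bY,Z_i)$, and \eqref{ci} with $V=Z_i$ gives $I(\bY;\bY')\gtrsim m$. Let $\cS_i$ be the set of indices $s$ for which $Y_s$ and $Y_s'$ are nonzero and proportional. If $A_s$ and $A_s'$ are linearly dependent, then $s\in\cS_i$ outside an event of probability $o(1)$. Given $(\bY,\bA,\bA')$, the $Y_s'$ for which $A_s$ and $A'_s$ are linearly independent are independent and uniform. So $H(\bY'|\bY)\gtrsim2(m-\mathbb E|\cS_i|)$, and hence $\mathbb E|\cS_i|\gtrsim m/2$.

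For a random set $\cS$, let $\pi(\cS)$ consist of $\cS$ and the lines spanned by $Y_s$, $s\in\cS$. Note that $H(\cS)\le m\log2\approx0$. By Lemma~\ref{leak},
\[
I(\bY;\bY'|Z_i)\le H(\bY|Z_i)-H(\bY|\tA_i,\bB)\lesssim0.
\]
Given $\cS_i$, each of $\bY$ and $\bY'$ determines $\pi(\cS_i)$, so \eqref{ci} gives $H(\pi(\cS_i)|Z_i)\approx0$. Applying \eqref{ci} to $Z_i$ and $Z_j$ then gives $H(\pi(\cS_i\cap\cS_j))\approx0$. Since $H(\bY)\le H(\pi(\cS))+2m-\mathbb E|\cS|$, it follows that $\mathbb E|\cS_i\cap\cS_j|\approx0$. Thus $m\ge\mathbb E|\cS_1\cup\cS_2\cup\cS_3|\gtrsim3m/2$, a contradiction.

\begin{thebibliography}{99}
\bibitem{CT} W.-T. Chang and R. Tandon, ``On the capacity of secure distributed matrix multiplication,'' in \emph{Proc. IEEE GLOBECOM}, 2018.
\bibitem{MC} A. Morteza and R. A. Chou, ``Distributed batch matrix multiplication: Trade-offs in download rate, randomness, and privacy,'' arXiv:2509.15047, 2025.
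\bibitem{JJ} Z. Jia and S. A. Jafar, ``On the capacity of secure distributed batch matrix multiplication,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~11, 2021. arXiv:1908.06957.
\bibitem{CK} R. A. Chou and J. Kliewer, ``Secure distributed storage: Optimal trade-off between storage rate and privacy leakage,'' arXiv:2403.10676, 2024.
\bibitem{BEWX} R. Bitar, M. Egger, A. Wachter-Zeh, and M. Xhemrishi, ``Sparsity and privacy in secret sharing: A fundamental trade-off,'' arXiv:2308.06413, 2023.
\bibitem{CDS} A. Cohen, R. G. L. D'Oliveira, and A. Sprintson, ``Low-rank masking for single-server matrix multiplication,'' arXiv:2609.18876, 2026.
\bibitem{AN} M. Aliasgari and Y. Nejatbakhsh, ``Functional converses for private matrix-product retrieval under library-wide decoder-side correlation,'' arXiv:2611.07325, 2026.
\bibitem{ZY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, 1998.
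\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, ``Rectangles are nonnegative juntas,'' \emph{SIAM J. Comput.}, vol.~45, no.~5, 2016.
\bibitem{Yam} H. Yamamoto, ``Secret sharing system using $(k,L,n)$ threshold scheme,'' \emph{Electronics and Communications in Japan, Part I}, vol.~69, no.~9, 1986.
\bibitem{Cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{SJ} H. Sun and S. A. Jafar, ``The capacity of private computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, 2019.
\end{thebibliography}

\end{document}
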